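# The Price of Shill-Proofness: How Much Parallelism Can Gas Reflect?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a blockchain that executes transactions in parallel, the gas of a block should track its running time. Wadhwa, Yaish, Zhang and Nayak showed that exact tracking invites fake, or *shill*, transactions. We study how close a shill-proof rule can come. We assume exclusive locks, a common gas price, and users who may own several transactions.

Consider $n$ cores, $m$ objects and at most $k$ objects per transaction, and let $P=\min\{n,m\}$. Suppose that the scheduler keeps a fixed positive fraction of the fees. If shills pay in full, the best worst-case ratio of gas to makespan is $\min\{n,\sqrt m,\sqrt{kn}\}$, up to a factor $P^{o(1)}$. If a shill that under-executes pays a fraction $\alpha$ of its fee, the best ratio is $P^{1/(1+\alpha)\pm o(1)}$ for bounded $k$. Once $k\ge n$ and $m\ge n^2$, it is $n^{1-o(1)}$, so ignoring parallelism is nearly optimal.

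Our mechanism is a closed-form rule that prices each object by its load in the current block. When $m\le n$ and no fees are burned, it is within a factor $1.45$ of optimal.

## 1 Introduction

A gas computation mechanism (GCM) assigns an amount of gas to every transaction of a block [2]. Under serial execution, gas is simply running time. Under parallel execution, the natural target for the total gas is the block's *makespan*, the time needed to run it on the available cores.

Wadhwa et al. [1] found an obstacle. If a transaction's gas depends on the rest of the block, users may add fake transactions to pay less, and the scheduler may add them to earn more. They proved that a GCM which deters the scheduler cannot make total gas equal the makespan. They also proved that if under-executing fakes are free, a shill-proof fee cannot depend on the rest of the block. Their own mechanism takes its prices from earlier blocks.

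These results leave a wide gap. Serial gas is shill-proof, and it can overstate the makespan by the number of cores. The impossibility of [1] excludes only a factor of exactly one. We ask: *how much of a block's parallelism can shill-proof gas reflect?*

**The Price of Shill-Proofness.** A GCM has *distortion* $\rho$ if the total gas always lies between the makespan and $\rho$ times the makespan. Let there be $n$ cores, $m$ exclusively locked objects, and at most $k$ objects per transaction. At most $P=\min\{n,m\}$ transactions can run at once. As in [1], a fake that under-executes pays a fraction $\alpha$ of its fee, and the scheduler keeps a fraction $\gamma$ of all fees.

For fixed $\gamma>0$, a common gas price, and users who may own several transactions, we obtain the following values up to a factor $P^{o(1)}$.

| Setting | Least distortion of a shill-proof GCM |
|---|---|
| $\alpha=1$, any $n,m,k$ | $\min\{n,\sqrt m,\sqrt{kn}\}$ |
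| any $\alpha$, with $m\le n$ or $k$ bounded | $P^{1/(1+\alpha)}$ |
| any $\alpha$, with $k\ge n$ and $m\ge n^2$ | $n$ |

**Contingency Sets the Exponent.** In [1], the parameter $\alpha$ divides the risk of under-execution between users and the scheduler. The second row shows that it also decides how much parallelism can be priced. The best improvement over serial gas is about $\sqrt P$ if users bear all the risk, about $P^{1/3}$ if they bear half, and none if they bear none.

**Partial Burning Does Not.** Burning makes the scheduler's fakes costly, so one might expect the exponents to depend on $\gamma$. They are the same for every fixed $\gamma>0$.

**Contributions.**

1. We prove lower bounds for all shill-proof GCMs in this model, with no assumption of anonymity, continuity or efficient computability.
2. We give a shill-proof GCM that needs no schedule to evaluate. Together with serial gas, it attains every row of the table.
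3. We show that both of our assumptions on the adversaries are needed. If all fees are burned, the least distortion is $\Theta(P^{1-\alpha})$. If $\alpha=1$ and each user owns only one real transaction, the distortion can be made independent of $n$ and $m$, given bounds on $k$ and on transaction lengths.

**Outline.** Section 2 covers related work. Section 3 gives the model and the main theorem. Sections 4 to 6 prove the lower bounds: first without burning, then with burning, then for long access lists. Section 7 presents the mechanism. Section 8 treats the two weaker adversaries, and Section 9 concludes.

## 2 Related Work

**Gas for Parallel Execution.** Acilan et al. [2] introduced GCMs, the Efficiency and Set Inclusion properties, and the weighted-area and time-proportional makespan rules. Wadhwa et al. [1] introduced shill-proofness for GCMs, and we take the parameters $\alpha$ and $\gamma$ from them. To our knowledge, all GCMs previously shown to resist both kinds of shill ignore the rest of the block. Such a rule has distortion at least $P$. It must charge at least $1$ for each unit transaction, while $P$ of them can run in unit time.

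**Approximate Gas Measures.** Lavee et al. [3] measure the capacity lost when one linear gas measure replaces several additive constraints. Distortion is the analogous ratio for the makespan. In our setting gas may be any function of the block, so the entire loss is due to incentives.

**Cost Sharing.** Without burning, scheduler shill-proofness says that the charges lie in the core of the total-gas function. Lower bounds are known under the stronger requirement of cross-monotonicity [4], which has also been studied for makespan scheduling [5]. Our use of random symmetric instances follows Immorlica et al. [4]. Kumabe and Yoshida [6] study approximate core allocations whose change is bounded by the change in the input. Here the change is bounded by the newcomer's own payment. Mazorra [7] bounds the welfare of Sybil-proof cost sharing for an excludable good. The object prices in our mechanism are the Aumann–Shapley prices [8] of an $\ell_q$ norm.

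## 3 Model

**Transactions.** We use the lock-based model of [2] and [1, Section 6]. A transaction $tx\simeq(t,O)$ runs without interruption for time $t>0$ and locks a nonempty set $O$ of objects, its *access list*. There are $m$ objects, and $|O|\le k$. Any number of distinct transactions may have the same pair $(t,O)$. Two transactions *conflict* if their lists intersect.

**Blocks.** A block $T$ is any finite set of transactions, and $W(T)$ is the sum of their lengths. The makespan $v(T)$ is the least time needed to run $T$ on $n$ cores without overlapping conflicting transactions. With $P=\min\{n,m\}$, we have $v(T)\le W(T)\le P\,v(T)$.

**Gas.** A GCM assigns $\mathsf{gas}_T(tx)\ge0$ to each $tx\in T$. We write $\mathsf{gas}_T(S)$ for the sum over $S\subseteq T$. All transactions pay the same price per unit of gas.

**Definition 1 (Distortion).** A GCM has distortion at most $\rho$ if $v(T)\le\mathsf{gas}_T(T)\le\rho\,v(T)$ for every block $T$.

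Distortion $1$ is the Efficiency property of [2]. Under a gas limit $G$, distortion $\rho$ guarantees that every admitted block runs in time $G$, and that every block running in time $G/\rho$ is admitted. *Serial gas*, $\mathsf{gas}_T(tx)=t$, has distortion $P$.

### 3.1 Adversarial Model

An adversary adds a set $F$ of fakes to a block $T$, producing $T'=T\cup F$. Following [1, Section 7], real transactions pay in full, while fakes under-execute and pay a fraction $\alpha\in[0,1]$. The scheduler keeps a fraction $\gamma\in[0,1]$ of each payment, and the rest is burned.

**Definition 2 (Shill-Proofness).** A GCM is $(\alpha,\gamma)$-*shill-proof* if, for all disjoint $T,F$ and all $S\subseteq T$,

$$\mathsf{gas}_T(S)-\mathsf{gas}_{T'}(S)\le\alpha\,\mathsf{gas}_{T'}(F),\tag{1}$$

$$\gamma\big(\mathsf{gas}_{T'}(T)-\mathsf{gas}_T(T)\big)\le(1-\gamma)\,\alpha\,\mathsf{gas}_{T'}(F).\tag{2}$$

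Condition (1) deters a user who owns $S$. In [1] it is stated for $|S|=1$. We allow any $S$, because a permissionless system cannot restrict a user to one transaction. At $\alpha=1$, this is exactly Set Inclusion [2]. The distinction matters, as Section 8 shows.

Condition (2) deters a scheduler that maximizes its total revenue. At $\gamma=1$, it is the Scheduler Shill Proofness of [1, Section 6].

### 3.2 Main Result

Let $\rho^*$ be the infimum of the distortions of $(\alpha,\gamma)$-shill-proof GCMs. Throughout, put

$$q=1+\alpha,\qquad K=\min\{k,\;m/P,\;P\}.$$

**Theorem 1 (Price of Shill-Proofness).** For every $\gamma\in(0,1]$ and $\varepsilon>0$ there is $\theta>0$ such that, for all $\alpha\in[0,1]$ and all $n,m,k$,

$$\theta\,P^{-\varepsilon}\,(PK^{\alpha})^{1/q}\;\le\;\rho^*\;\le\;\min\big\{P,\;1+(PK)^{1/q}\big\}.$$

The rows of the table are the cases $\alpha=1$, $K=O(1)$ and $K=P$. For the first row, note that $\sqrt{PK}=\min\{n,\sqrt m,\sqrt{kn}\}$.

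## 4 Shill-Proofness without Burning

The lower bounds use only transactions of length $1$. We first remove any dependence on their identities.

Fix a finite family $V$ of access lists, called *types*. A vector $x$ of positive integers describes a block with $x_i$ transactions of type $i$, and $v(x)$ is its makespan. For a charge vector $c(x)=(c_i(x))_{i\in V}$, write $c_S=\sum_{i\in S}c_i$ and $C=c_V$. Let $\gamma>0$ and $\kappa=1/\gamma$. For $x\le x'$ and $S\subseteq V$, put $r_i=x_i/x'_i$ and consider the inequalities

$$\sum_{i\in S}\big(c_i(x)-r_ic_i(x')\big)\le\alpha\sum_{i\in V}(1-r_i)\,c_i(x'),\tag{U}$$

$$C(x')-C(x)\le\kappa\sum_{i\in V}(1-r_i)\,c_i(x').\tag{S}$$

**Lemma 1 (Averaging).** An $(\alpha,\gamma)$-shill-proof GCM with distortion $\rho$ yields nonnegative charges on positive integer vectors that satisfy (U), (S) and $v\le C\le\rho v$.

*Proof.* Fix a large pool of transactions of each type. Draw $x_i$ transactions uniformly from pool $i$, independently across types. Let $c_i(x)$ be the expected total gas of type $i$.

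For $x\le x'$, draw a block $T'$ for $x'$, and then draw $T$ for $x$ uniformly from within $T'$. The block $T$ has the correct distribution, and each member of $T'$ of type $i$ lies in $T$ with probability $r_i$. Applying (1) to the members of $T$ with types in $S$ and taking expectations gives (U). Condition (2) implies $\mathsf{gas}_{T'}(T')-\mathsf{gas}_T(T)\le\kappa\,\mathsf{gas}_{T'}(F)$, which gives (S).

Finally, $c_i(x)\le\rho v(x)$ for every pool size. A diagonal subsequence of pool sizes therefore gives a limit for all $x$ at once. ∎

Now consider adding transactions to one object. The scheduler's condition lets the charges already on that object rise only by what the other objects save. The user's condition limits that saving. So the object's price can rise only slowly.

**Theorem 2 (No Burning).** If $\gamma=1$, then $\rho^*\ge e^{-1/e}P^{1/q}$. If $\gamma=1$, $P\ge2$ and (1) is required only for $|S|\le2(P-1)$, the distortion is still at least $P^{1/q}/4$.

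*Proof.* Take $P$ types, each locking its own object, so that $v(x)=\max_ix_i$. Start with $N\ge2$ transactions of each type. Some type $j$ has charge at most $\rho N/P$. Raise its count to $y=N,N+1,\dots$, keeping the others fixed. Let $\pi_y$ be its charge per transaction and $C_y$ the total charge. Then $\pi_N\le\rho/P$ and $C_N\le\rho N$.

Inequality (S), and (U) with $S=V\setminus\{j\}$, give

$$C_{y+1}-C_y\le\pi_{y+1},\qquad (C_y-y\pi_y)-\big(C_{y+1}-(y+1)\pi_{y+1}\big)\le\alpha\pi_{y+1}.$$

Adding them yields $(y-\alpha)\pi_{y+1}\le y\pi_y$. Since $1-\alpha/y\ge(1-1/y)^\alpha$, telescoping gives $\pi_{y+1}\le(\rho/P)\,(y/(N-1))^\alpha$. Hence, for every integer $Y\ge N$,

$$Y\le C_Y\le\rho N+\frac{\rho\,Y^q}{qP(N-1)^\alpha}.\tag{3}$$

Put $Y=\lceil\lambda N\rceil$ with $\lambda\ge1$, divide by $N$, and let $N\to\infty$. This gives $\lambda\le\rho\,(1+\lambda^q/(qP))$. If $\alpha>0$, the choice $\lambda^q=qP/\alpha$ gives

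$$\rho\ge(\alpha/q)^{\alpha/q}P^{1/q}\ge e^{-1/e}P^{1/q}.$$

If $\alpha=0$, letting $\lambda\to\infty$ gives $\rho\ge P$.

For the second claim take $N=2$, so that the user owns $2(P-1)$ transactions. With $Y=\lceil P^{1/q}\rceil$, inequality (3) gives $P^{1/q}\le\rho\,(2+2^q/q)\le4\rho$. ∎

## 5 Shill-Proofness with Burning

With burning, the scheduler's condition lets a single price rise much faster, and the argument above loses in the exponent. We recover the exponent by following many objects at once. This requires charges that we can differentiate.

### 5.1 Smooth Rules

**Definition 3 (Smooth Rule).** A *smooth rule* is a smooth map $c:(0,\infty)^V\to[0,\infty)^V$ that satisfies (U), (S) and $c(\lambda x)=\lambda c(x)$ for all $\lambda>0$.

**Lemma 2 (Smoothing).** Suppose that $v$ agrees on positive integer vectors with a continuous monotone function $\omega$ satisfying $\omega(\lambda x)=\lambda\omega(x)$. Then an $(\alpha,\gamma)$-shill-proof GCM with distortion $\rho$ yields a smooth rule with $\omega\le C\le2\rho\,\omega$. The rule can be chosen symmetric under all permutations of $V$ that preserve $\omega$.

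*Proof.* Let $g$ be the charges from Lemma 1. We use a Banach limit [9]. This is a translation-invariant linear functional $\mathrm{LIM}$ on bounded functions on $[0,\infty)$ whose value lies between the lower and upper limits at infinity. Define

$$f_i(x)=\mathrm{LIM}_{u}\;e^{-u}g_i(\lceil e^ux\rceil).$$

The ratios $\lceil e^ux_i\rceil/\lceil e^ux'_i\rceil$ tend to $r_i$, so $f$ satisfies (U) and (S). Also $\omega\le f_V\le\rho\,\omega$, and translation invariance gives $f(\lambda x)=\lambda f(x)$.

Next, $f$ is continuous. For $x\le x'$, put $\zeta=\max_i(1-r_i)\,f_V(x')$. By (U), each difference $f_i(x')-f_i(x)$ is at least $-\zeta$. By (S), their sum is at most $\kappa\zeta$. So each difference is $O(\zeta)$. Continuity follows by comparing two nearby points with their coordinatewise maximum.

Let $\varphi$ be a smooth probability density supported in $[0,\ln2]^V$, and set

$$c(x)=\int f\big((e^{z_i}x_i)_{i\in V}\big)\,\varphi(z)\,dz.$$

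This is a convolution in logarithmic coordinates, so $c$ is smooth. Rescaling coordinates leaves each $r_i$ unchanged, so (U) and (S) persist. Homogeneity persists too, and $\omega\le C\le2\rho\,\omega$. Averaging $c$ over the permutations that preserve $\omega$ keeps all these properties. ∎

Write $D_j=x_j\,\partial/\partial x_j$.

**Lemma 3 (Local Constraints).** Every smooth rule satisfies the following.

- (a) $D_jc_j\ge0$, $\;0\le D_jC\le\kappa c_j$, and $\sum_jD_jC=C$.
- (b) $D_jc_S\ge-\alpha c_j$ whenever $j\notin S$, and $\sum_{i\ne j}|D_jc_i|\le3\kappa c_j$.
- (c) If $x_i\le y_i$ for all $i\notin Z$, then $C(x)\le C(y)+\kappa c_Z(x)$.

*Proof.* Obtain $x'$ from $x$ by multiplying $x_j$ by $e^\delta$, and let $\delta\downarrow0$. Then (S) gives $D_jC\le\kappa c_j$. Inequality (U) gives $D_jc_S\ge-\alpha c_j$ if $j\notin S$, and $D_jc_S\ge(1-\alpha)c_j\ge0$ if $j\in S$. Euler's identity for homogeneous functions completes (a).

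Among the terms $D_jc_i$ with $i\ne j$, the negative ones sum to at least $-c_j$. All of them together sum to $D_jC-D_jc_j\le\kappa c_j$. Their absolute values thus sum to at most $(\kappa+2)c_j$, which proves (b).

For (c), apply (S) to $\min(x,y)\le x$, and use that $C$ is monotone by (a). ∎

### 5.2 The Exponent Does Not Change

We give the coordinates independent heavy-tailed loads. By Lemma 3(c), the heaviest coordinates must pay a constant share of the total. We show that the user's condition would force some such share to keep growing as the loads are spread apart. A bounded share cannot do so.

**Proposition 1 (Parallel Types).** For $\varepsilon\in(0,1]$ there is $\theta'=\theta'(\varepsilon,\gamma)>0$ with the following property. If a smooth rule on $h$ coordinates satisfies $\max_jx_j\le C(x)\le R\max_jx_j$, then $R\ge\theta'h^{1/q-\varepsilon}$.

*Proof.* Put

$$Q=q+\varepsilon\le3,\qquad L=\ln(2\kappa),\qquad B=9(L+1)/\varepsilon,\qquad J=\lceil6L/\varepsilon\rceil.$$

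Since $1/Q\ge1/q-\varepsilon$, it suffices to derive a contradiction from $R\le\frac14(he^{-JB})^{1/Q}$. As $R\ge1$, this assumption implies $\ln h>JB$.

**Random loads.** For $1\le l\le J$, let $a_l(\xi)$ be $0$ for $\xi\le(l-1)B$, be $1$ for $\xi\ge lB$, and be linear in between. For $s\in[0,B/Q]^J$, define

$$\psi_s(\xi)=\sum_{l=1}^Js_la_l(\xi)+\frac{\max\{\xi-JB,0\}}{Q}.$$

Then $0\le\psi_s'\le1/Q$ almost everywhere. Let $\xi_1,\dots,\xi_h$ be independent exponential variables of mean $1$, and set $x_j=e^{\psi_s(\xi_j)}$. For $0\le l\le J$, put

$$H_l=\{j:\xi_j\ge lB\},\qquad G_l(s)=\mathbb E\,c_{H_l}(x).$$

In particular $G_0=\mathbb E\,C$. By Lemma 3, all $c_i$ and $D_jc_i$ are $O(\max_je^{\xi_j/Q})$. This is integrable because $Q>1$, so we may differentiate under expectations.

**The shares are bounded below.** Let $\tau=e^{\psi_s(JB)}$. With probability at least $1/2$, some $\xi_j$ exceeds $\ln h$. Therefore $G_0\ge\frac12\tau(he^{-JB})^{1/Q}\ge2R\tau$. Lemma 3(c) with $y=(\tau,\dots,\tau)$ and $Z=H_J$ gives $G_0\le R\tau+\kappa G_J$. Hence $G_J\ge G_0/(2\kappa)$, and so

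$$-L\le\ln(G_l/G_0)\le0\quad\text{for all }l\text{ and }s.\tag{4}$$

**The shares must grow.** Write $\partial_l=\partial/\partial s_l$. By Lemma 3(a),

$$\partial_lG_0=\mathbb E\sum_ja_l(\xi_j)D_jC\le G_0.$$

The set $H_{l-1}$ does not depend on $s$, and it contains every $j$ with $a_l(\xi_j)>0$. So Lemma 3(b) gives

$$\partial_lG_{l-1}=\mathbb E\sum_ja_l(\xi_j)D_jc_{H_{l-1}}\ge\mathbb E\sum_ja_l(\xi_j)\,(D_jc_j-\alpha c_j).$$

We have $\partial c_j/\partial\xi_j=\psi_s'(\xi_j)D_jc_j$ and $D_jc_j\ge0$, so $D_jc_j\ge Q\,\partial c_j/\partial\xi_j$. Integration by parts against the exponential density gives

$$\mathbb E\Big[a_l(\xi_j)\frac{\partial c_j}{\partial\xi_j}\Big]=\mathbb E\big[(a_l-a_l')(\xi_j)\,c_j\big].$$

The boundary terms vanish because $a_l(0)=0$ and $Q>1$. Since $Q-\alpha=1+\varepsilon$, we obtain

$$\partial_lG_{l-1}\ge\mathbb E\sum_j\big((1+\varepsilon)a_l-Qa_l'\big)(\xi_j)\,c_j\ge(1+\varepsilon)G_l-\frac QBG_{l-1}.$$

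Combining the two derivative bounds with $z\ge1+\ln z$ yields

$$\partial_l\ln\frac{G_{l-1}}{G_0}\ge\varepsilon-\frac QB+(1+\varepsilon)\ln\frac{G_l}{G_{l-1}}.$$

**Contradiction.** Sum over $l$ and average over $s\in[0,B/Q]^J$. By (4), each term on the left averages to at most $QL/B$. The logarithms on the right telescope to at least $-L$. Thus

$$\varepsilon\le\frac{Q(L+1)}B+\frac{2L}J\le\frac{2\varepsilon}3,$$

which is false. ∎

## 6 Long Access Lists

Long access lists allow conflicts to be nested many levels deep. To locate a bottleneck, a rule would have to compare loads at many of these levels. Lemma 3(b) gives it a fixed amount of sensitivity to divide among all of them.

### 6.1 A Nested Gadget

Fix $\varepsilon\in(0,1/2)$ and put $M=\lceil4\kappa/\varepsilon\rceil$. Fix a prime $b$ with $b^\varepsilon\ge M+2$, and let $d\ge d_0=\lceil3\kappa M(b+2)\ln b\rceil$.

The gadget is the affine plane over $\mathbb Z/b^d\mathbb Z$, a classical Hjelmslev plane. Its types are the points $(X,Y)$. Its $b^{2d}$ objects are the lines $Y=aX+a'$. Each type locks the $b^d$ lines through it.

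Write $X$ and $Y$ in base $b$, least significant digit first. A type then becomes a word of $d$ *cells*. Each cell has a *row*, the digit of $X$, and a *column*, the digit of $Y$. Two points share a line exactly when $Y-Y'$ is a multiple of $X-X'$ modulo $b^d$. Hence **two distinct types conflict exactly when their first differing cells lie in different rows.**

For a load vector $x$, define $\omega_i=x_i$ for a full word $i$. For a shorter word $\pi$, define

$$\omega_\pi=\sum_{\text{rows}}\ \max_{\text{cells }\sigma\text{ in the row}}\omega_{\pi\sigma}.$$

Let $\omega(x)$ be the value at the empty word. With at least $b^d$ cores, $\omega$ is the makespan on integer vectors. Indeed, we can recursively run the rows in sequence and the cells of each row in parallel. Conversely, recursively choosing a maximizing cell in every row gives pairwise conflicting transactions of total length $\omega(x)$.

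For $h$ gadgets on disjoint objects, let $\omega$ be the maximum of their values. This is the makespan when $n\ge hb^d$.

Call $M$ of the rows *flat*, one further row *sliding*, and the remaining rows *peaked*. A *peak* is the cell in column $0$ of a peaked row. Define a load vector on one gadget by

$$y_i=b^{\varepsilon d}\cdot b^{-(\text{number of cells of }i\text{ in peaked rows})}.$$

The recursion gives

$$\omega(y)\le b^{\varepsilon d}(M+2)^d\le b^{2\varepsilon d}.\tag{5}$$

### 6.2 The Gadget Must Be Overcharged

Although $y$ has a small makespan, it must be charged about $b^d$.

**Lemma 4 (Overcharging).** Let $c$ be a smooth rule on $h$ disjoint gadgets, with $C\ge\omega$, that is symmetric under all permutations preserving $\omega$. Then, for all positive $\lambda_1,\dots,\lambda_h$,

$$C(\lambda_1y,\dots,\lambda_hy)\ge\tfrac12\,b^d\max_j\lambda_j.$$

*Proof.* By symmetry and homogeneity, assume $\lambda_1=\max_j\lambda_j=1$. We form a random vector $x$ by changing the loads of the first gadget only.

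**Random loads.** For each word $\pi$ of length less than $d$, draw $\delta_\pi$ independently and uniformly from $[0,\ln b]$. A cell following $\pi$ has weight

- $1$, if it lies in column $0$ or in a flat row;
- $1/b$, if it is any other cell of a peaked row;
- $e^{-\delta_\pi}$, if it is any other cell of the sliding row. We call these cells *moving*.

Let $x_i$ be the product of the weights of the cells of $i$. The $b^d$ types with all cells in column $0$ have load $1$ and conflict pairwise. Hence $C(x)\ge b^d$.

**One prefix.** Fix $\pi$. For a set $A$ of cells, let $f_A(\delta)$ be the expected total charge of the types that begin with $\pi\sigma$ for some $\sigma\in A$, conditional on $\delta_\pi=\delta$. Put

$$\eta_\pi=\ln b\cdot\mathbb E\sum_{(i,j)}|D_jc_i(x)|,$$

where the sum runs over ordered pairs of types of the first gadget whose longest common prefix is $\pi$.

The derivative with respect to $\delta_\pi$ is $-\sum_jD_j$, summed over the types $j$ that continue $\pi$ with a moving cell. If $A$ contains no moving cell, every pair $(i,j)$ occurring in $f_A'$ has longest common prefix $\pi$. Therefore $\int_0^{\ln b}|f_A'|\le\eta_\pi$, and any two values of $f_A$ differ by at most $\eta_\pi$.

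We apply this to three sets: the peaks, the $Mb$ cells of flat rows, and the single cell $*$ in column $0$ of the sliding row.

Permuting the rows directly after $\pi$, or the cells within one such row, preserves $\omega$. When $\delta_\pi=\ln b$, the sliding row has the weights of a peaked row, so exchanging the two preserves the conditional law of $x$. Each peak then has the same conditional expected charge as $*$. When $\delta_\pi=0$, the sliding row has the weights of a flat row, and the same holds for each flat cell. Thus

$$f_{\rm peak}(\ln b)\le b\,f_*(\ln b),\qquad f_{\rm flat}(0)=Mb\,f_*(0).$$

For every $\delta$, it follows that

$$f_{\rm peak}(\delta)\le b\,f_*(\ln b)+\eta_\pi\le b\,f_*(0)+(b+1)\eta_\pi\le\frac{f_{\rm flat}(\delta)}M+(b+2)\eta_\pi.\tag{6}$$

**All prefixes.** Each pair of distinct types has exactly one longest common prefix. So Lemma 3(b) gives $\sum_\pi\eta_\pi\le3\kappa\ln b\cdot\mathbb E\,C(x)$. Let $\nu(i)$ be the number of peaks in the word $i$. Average (6) over $\delta$ and sum over $\pi$. Each type has at most $d$ flat cells, so, summing over the first gadget,

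$$\mathbb E\sum_i\nu(i)\,c_i(x)\le\Big(\frac dM+3\kappa(b+2)\ln b\Big)\mathbb E\,C(x)\le\frac{2d}M\,\mathbb E\,C(x).$$

Let $Z$ be the set of types of the first gadget with $\nu(i)\ge\varepsilon d$. By the choice of $M$, we get $\kappa\,\mathbb E\,c_Z(x)\le\frac12\mathbb E\,C(x)$.

Every other type of the first gadget satisfies $x_i\le b^{\nu(i)-\varepsilon d}y_i\le y_i$. Lemma 3(c) now gives

$$\mathbb E\,C(x)\le C(\lambda_1y,\dots,\lambda_hy)+\tfrac12\,\mathbb E\,C(x).$$

Since $\mathbb E\,C(x)\ge b^d$, the lemma follows. ∎

*Proof of the lower bound in Theorem 1.* Take a shill-proof GCM with distortion $\rho$. The numbers $b$ and $d_0$ depend only on $\varepsilon$ and $\gamma$.

If $K<b^{d_0}$, apply Lemma 2 and Proposition 1 to $P$ types that each lock their own object. This gives $2\rho\ge\theta'P^{1/q-\varepsilon}$, which suffices because $K$ is bounded.

Otherwise, let $d=\lfloor\log_bK\rfloor$ and take $h=\lfloor P/b^d\rfloor$ disjoint gadgets. They fit the model, since

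$$b^d\le k,\qquad hb^d\le n,\qquad hb^{2d}\le PK\le m.$$

Let $c$ be the rule from Lemma 2, and let $V_j$ be the types of gadget $j$. Define

$$\hat c_j(\lambda)=2b^{-d}\,c_{V_j}(\lambda_1y,\dots,\lambda_hy).$$

On vectors of this form, the ratios $r_i$ are constant within each gadget. So $\hat c$ is a smooth rule on $h$ coordinates. By Lemma 4 and (5), its total satisfies

$$\max_j\lambda_j\le\hat C(\lambda)\le4\rho\,b^{-(1-2\varepsilon)d}\max_j\lambda_j.$$

Proposition 1 gives $4\rho\ge\theta'\,b^{(1-2\varepsilon)d}\,h^{1/q-\varepsilon}$. Since $K/b\le b^d\le P$ and $P/(2K)\le h\le P$,

$$\rho\ge\frac{\theta'}{8b}\,P^{-3\varepsilon}K\,(P/K)^{1/q}=\frac{\theta'}{8b}\,P^{-3\varepsilon}(PK^\alpha)^{1/q}.$$

As $\varepsilon$ can be taken arbitrarily small, the bound follows. ∎

## 7 The Norm GCM

We now turn to the upper bound. The *load* $\ell_o$ of an object $o$ is the total length of the transactions in the block that declare it.

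**Definition 4 (Norm GCM).** For $tx\simeq(t,O)$ in $T$, set

$$\mathsf{gas}_T(tx)=t\Big(\frac1n+\sum_{o\in O}p_o\Big),\qquad p_o=\Big(\frac{\ell_o}{\|\ell\|_q}\Big)^{\alpha}.$$

If $m\le n$, omit the term $1/n$.

This has the weighted-area form of [1, 2], with weights taken from the current block. It can be evaluated in two passes over the access lists.

**Example 1 (Bob's Swaps).** Let $m=n=2$ and $\alpha=1$. Bob sends four unit swaps to one pool and pays $4$. If he adds three unit fakes on the idle pool, the prices become $4/5$ and $3/5$. His swaps cost $0.8$ less, but the fakes cost $1.8$. Had the fakes paid only a quarter of their fee, he would have gained. This is why the norm depends on $\alpha$.

We first check that the norm covers the makespan. The proof combines list scheduling [10] with a continuous form of the classical fact that a graph of chromatic number $\chi$ has at least $\binom\chi2$ edges.

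**Lemma 5 (Makespan Bound).** Every block satisfies $v(T)\le W(T)/n+\min\{\|\ell\|_2,\;k\|\ell\|_\infty\}$. If $m\le n$, the term $W(T)/n$ can be omitted.

*Proof.* Whenever a core is free, start any waiting transaction that conflicts with no running one. The times at which all cores are busy have measure at most $W(T)/n$. Let $A$ be the set of the other times before the schedule ends, and let $I_{tx}$ be the interval in which $tx$ runs.

Take times $a\le a'$ with $a\in A$, and a transaction running at $a'$. At time $a$, it is either running or blocked by a conflicting transaction. So $A\times A$ is covered by the rectangles $I_{tx}\times I_{tx'}$ over ordered pairs that share an object, including the pairs with $tx=tx'$. Comparing areas gives $|A|^2\le\sum_o\ell_o^2$. The same observation, applied to the transaction that finishes last, gives $|A|\le k\|\ell\|_\infty$.

If $m\le n$, extra cores do not change $v(T)$, so we may let $n\to\infty$. ∎

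**Theorem 3 (Guarantees of the Norm GCM).** The Norm GCM is $(\alpha,\gamma)$-shill-proof for every $\gamma\in[0,1]$. Its distortion is at most $1+\min\{m,kn\}^{1/q}$, and at most $m^{1/q}$ if $m\le n$.

*Proof.* Put $\Lambda=\|\ell\|_q$, so that $\sum_o\ell_op_o=\Lambda$. Primes denote values after the fakes $F$ are added. The term $t/n$ does not depend on the block. If $\alpha=0$, neither do the other terms, so for shill-proofness we may assume $\alpha>0$.

**Scheduler.** The vector $p'$ has norm $1$ in the dual exponent $q/\alpha$. Hölder's inequality gives

$$\sum_o\ell_op'_o\le\Lambda=\sum_o\ell_op_o.\tag{7}$$

So the total gas of the real transactions cannot rise, which proves (2). It also follows that

$$\mathsf{gas}_{T'}(F)\ge\sum_o(\ell'_o-\ell_o)\,p'_o\ge\Lambda'-\Lambda.$$

**User.** Loads only increase, so $p'_o\ge p_o(\Lambda/\Lambda')^\alpha$. Any set of real transactions therefore saves at most

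$$\sum_o\ell_o\max\{p_o-p'_o,0\}\le\Lambda\Big(1-\Big(\frac\Lambda{\Lambda'}\Big)^\alpha\Big)\le\alpha\Lambda\ln\frac{\Lambda'}\Lambda\le\alpha(\Lambda'-\Lambda).\tag{8}$$

This proves (1).

**Distortion.** The total gas is $W(T)/n+\Lambda$, or $\Lambda$ if $m\le n$. Since $q\le2$, we have $\Lambda\ge\|\ell\|_2$, so the total is at least $v(T)$ by Lemma 5. Conversely, $W(T)/n\le v(T)$ and every $\ell_o\le v(T)$. Also $\sum_o\ell_o\le kW(T)\le kn\,v(T)$. Hence

$$\Lambda^q\le v(T)^\alpha\sum_o\ell_o\le\min\{m,kn\}\,v(T)^q.\qquad∎$$

*Proof of the upper bound in Theorem 1.* Serial gas gives $\rho^*\le P$. This suffices when $K=P$, because then $(PK)^{1/q}\ge P$. If $K<P$, then $PK=\min\{m,kn\}$ and Theorem 3 applies. ∎

For $\gamma=1$, Theorems 2 and 3 give $\rho^*=\Theta(P^{1/q})$ when $k$ is bounded. When $m\le n$, the two bounds differ by at most a factor $e^{1/e}<1.45$.

**Example 2 (64 Cores).** Let $n=64$, $m\ge64$, $k=1$ and $\gamma=1$. Serial gas has distortion $64$. The optimum lies between $5.5$ and $9$ at $\alpha=1$, and between $11$ and $17$ at $\alpha=1/2$.

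**Remark 1 (Priority Fees).** By (7), the load-weighted price increases sum to no more than the decreases bounded in (8). So for $\gamma\le1/2$, condition (2) also holds for each real transaction separately, as required in [1, Section 7].

The same bound handles priority multipliers in $[1,\Pi]$. Use the Norm GCM with parameter $\alpha/\Pi$, and assume, as in [1], that fakes do not change how real transactions execute. The payments of any set of real transactions then move by at most $\alpha\,\mathsf{gas}_{T'}(F)$ in either direction. The fakes pay at least this much, so neither attack is profitable when $\gamma\le1/2$.

## 8 Weaker Adversaries

Theorem 1 assumes that the scheduler keeps some revenue and that users may own several transactions. We show that neither assumption can be dropped.

### 8.1 Burning All Fees

At $\gamma=0$, condition (2) is vacuous.

**Proposition 2 (Full Burning).** If $\gamma=0$, then $(P/2)^{1-\alpha}\le\rho^*\le P^{1-\alpha}$ for every $k$.

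*Proof.* Charge every transaction $p=(v/W)^\alpha$ per unit of time, where $v$ and $W$ refer to the block. At $\alpha=1$ this is the time-proportional makespan rule of [2]. The total $W^{1-\alpha}v^\alpha$ lies in $[v,P^{1-\alpha}v]$. Fakes cannot lower $v$, so

$$p\le p'(W'/W)^\alpha\le p'\big(1+\alpha(W'-W)/W\big).$$

A user thus saves at most $\alpha p'(W'-W)=\alpha\,\mathsf{gas}_{T'}(F)$.

For the lower bound, start with $P$ unit transactions on distinct objects, and repeatedly delete the most expensive one. Apply (1) with the deleted transaction as the fake and the rest as $S$. Going from $j$ transactions to $j-1$ multiplies the total gas by at most $1-(1-\alpha)/j$. Hence

$$1\le\rho\exp\Big(-(1-\alpha)\sum_{j=2}^P\frac1j\Big)\le\rho\,(P/2)^{-(1-\alpha)}.\qquad∎$$

### 8.2 Users with One Transaction

The two gas-level definitions of [1, Section 6] are (1) with $|S|=1$ and (2), both at $\alpha=\gamma=1$. They can be met with a distortion that does not grow with $P$.

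**Proposition 3 (Single Transactions).** Suppose that all lengths lie in $[1,t_{\max}]$ and $\alpha=\gamma=1$. Some GCM with distortion at most $1+k(1+\ln t_{\max})$ satisfies (2), and satisfies (1) for $|S|=1$.

*Proof.* For $s>0$, let *layer* $s$ consist of the transactions of length at least $s$. Let $\mu_s$ be the largest number of them that share one object, and let $A_s$ be the set of objects attaining this number. Set

$$\mathsf{gas}_T(tx)=\frac tn+k\int_0^t\frac{|O\cap A_s|}{|A_s|}\,ds.$$

The total is $W(T)/n+k\int\mu_s\,ds$. Since $\int\mu_s\,ds\ge\|\ell\|_\infty$, this is at least $v(T)$ by Lemma 5. The bound $\mu_s\le v(T)/\max\{1,s\}$ gives the stated distortion.

It suffices to check shill-proofness for the shares $|O\cap A_s|/|A_s|$ in each layer. After fakes are added, the real shares sum to an average of real counts on objects. This is at most $\mu_s$, which proves (2).

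For (1), there are two cases. If $\mu'_s>\mu_s$, the fakes have total share at least $1$, and no single share exceeds $1$. If $\mu'_s=\mu_s$, then $A_s\subseteq A'_s$, so a single share falls by at most $1-|A_s|/|A'_s|$. Every object of $A'_s\setminus A_s$ carries a fake, so the fakes pay at least that much. ∎

**Example 3 (Bob's Swaps, Continued).** This rule does not deter Bob. Let $k=1$, and let other users place three unit transactions on the second pool. Bob's four swaps have total share $4$. One fake on the second pool creates a tie, which lowers his total share to $2.5$, including the fake. The extra term $1/n$ does not offset this.

## 9 Conclusion and Discussions

When users may own several transactions and the scheduler keeps a fixed positive fraction of the fees, shill-proof gas must overstate the makespan by a polynomial factor. With short access lists, the risk division $\alpha$ fixes the exponent, and a closed-form rule attains it. With unrestricted lists and objects, no rule improves on serial gas by a polynomial factor. A cap on the length of access lists therefore changes what a fee mechanism can achieve.

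**On the Remaining Gaps.** Theorem 1 leaves the exponent open when $0<\alpha<1$ and $K$ is an intermediate power of $P$. Its constant $\theta$ is very small, so the lower bounds of Sections 5 and 6 are asymptotic. Burning may still help at practical core counts. Theorems 2 and 3 have small explicit constants.

**On Users of Bounded Size.** Applying Theorem 2 to fewer objects shows that, at $\gamma=1$, users with at most $w$ real transactions already force distortion $\Omega(\min\{w,P\}^{1/q})$. We do not know matching upper bounds for intermediate $w$.

**On the Model.** Our bounds concern the worst case over blocks. The mechanism's guarantee is measured against exclusive locks, and extending it to shared reads is open. Its gas is known only once the block is fixed, although it never exceeds $t(1/n+|O|)$.
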